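\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hb}[1]{\mathbb{H}_{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Lattice points in polyhedral sub--Finsler balls\\ on Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether Ehrhart's theorem holds for sub--Finsler balls on the Heisenberg group $\Hb{2n+1}$: if the set of unit velocities is a rational polytope, is the number of integer points in the ball of radius $T$ a quasi--polynomial in $T$? The answer is positive for direct products of centrally symmetric polygons. It is negative for the convex hull of $n\ge2$ copies of any such polygon. The obstruction is a term of half--integer order, which is present exactly when the sphere has a parabolic crease. As an application, for every $n\ge 2$ the standard growth function of the integer Heisenberg group is a quasi--polynomial up to $O(T^{2n-1/2})$, this order is exact, and the growth series is transcendental.
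\end{abstract}

\section*{Introduction}

Shortest paths of left--invariant sub--Finsler metrics on $\Hb{3}$ are known from the works of Busemann~\cite{Busemann} (1947) and Berestovskii~\cite{Berestovskii} (1994). On $\Hb{2n+1}$, the extremals were found by Lokutsievskiy~\cite{Lok} (2020) when the set $U$ of unit velocities is assembled from $n$ planar convex sets by means of generalized spherical coordinates. The two extreme ways of assembling are the direct product and the convex hull. They give the $L_\infty$ and $L_1$ balls, for example, and in~\cite[Sec.~5]{Lok} they are treated side by side, by the same formulae.

If the planar sets are rational polygons, then both constructions produce rational polytopes. By Ehrhart's theorem~\cite{Ehrhart} (1962), the number of integer points in $TU$ is then a quasi--polynomial in the integer $T$, i.e.\ a polynomial with periodic coefficients. The set $TU$ is the projection of the sub--Finsler ball of radius $T$, and $\Hb{2n+1}$ has its own integer points. So it is natural to ask whether Ehrhart's theorem holds for the ball itself. For polygonal metrics on $\Hb3$, integer points were counted to first order by Duchin and Mooney~\cite{DM} (2014). For balls of Cygan--Kor\'anyi type, see~\cite{GNT}.

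We show that the two constructions give opposite answers. For a direct product of centrally symmetric polygons the count is a quasi--polynomial, which follows easily from~\cite{DM}. For the convex hull of $n\ge2$ copies of such a polygon it never is. In that case different coordinate planes compete for the available length, and the sphere has creases where two competitors tie. We prove an asymptotic formula for the generating series of the count, valid for every rational polytope $U$. It contains one term of half--integer order. Only creases lying on isotropic quadrics of rank 3 contribute to this term, and their contributions cannot cancel.

The closest earlier results concern word metrics, whose asymptotic cones are polyhedral sub--Finsler metrics~\cite{Pansu}. The growth series of the integer group $\Hb3(\Z)$ is rational for the standard generators (Benson~\cite{Benson}, Shapiro~\cite{Shapiro}) and for all others (Duchin and Shapiro~\cite{DS}). Stoll~\cite{Stoll96} (1996) proved that for $n\ge2$ the group $\Hb{2n+1}(\Z)$ has one generating set with rational growth series and another with transcendental growth series. The contrast between products and convex hulls first appears there. For the standard generators of $\Hb5(\Z)$, he deduced transcendence from the value $(6027+2\ln2)/65610$ of the leading coefficient of the growth function. The same conclusion for the standard generators with $n\ge3$ is sometimes credited to him (see~\cite{OEIS}), but we know of no proof in the literature. Our method gives it for all $n\ge2$ without any information on the leading coefficient. It also gives the exact order $T^{2n-1/2}$ of the deviation of the growth function from a quasi--polynomial. To our knowledge this is new even for $n=2$; the general asymptotic formula of~\cite{Stoll98} has remainder $O(T^{2n+1})$.

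The problem is set up in Sec.~\ref{sec:problem}, and Sec.~\ref{sec:tools} lists the standard tools. Sec.~\ref{sec:main} contains the asymptotic formula (Theorem~\ref{thm:main}). We apply it to convex hulls in Sec.~\ref{sec:hull} (Theorem~\ref{thm:hull}) and to word growth in Sec.~\ref{sec:l1} (Theorem~\ref{thm:word}).

\section{Lattice point problem for sub--Finsler balls on Heisenberg groups}
\label{sec:problem}

We write points of $\Hb{2n+1}$ as $(w,z)$, where $w=(w_1,\ldots,w_n)$, $w_i=(x_i,y_i)\in\R^2$, and $z\in\R$. The product is
\[
(w,z)\cdot(w',z')=\big(w+w',\,z+z'+\tfrac12\omega(w,w')\big),\qquad \omega(w,w')=\sum_i(x_iy_i'-y_ix_i').
\]
In the usual matrix model, integer matrices form the subgroup
\[
\Hb{2n+1}(\Z)=\{(w,z):w\in\Z^{2n},\ z+\eta(w)\in\Z\},\qquad \eta(w)=\tfrac12\sum_ix_iy_i .
\]
Throughout the paper, $U\subset\R^{2n}$ is a convex polytope with rational vertices and with the origin in its interior. The ball $B_U(T)$ is the set of points reachable from the identity in time $T$ by the control system
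\[
\dot w\in U,\qquad \dot z=\tfrac12\omega(w,\dot w).
\]
We study
\[
N_U(T)=\#\big(B_U(T)\cap\Hb{2n+1}(\Z)\big)\qquad\text{and}\qquad E_U(t)=\sum_{T=0}^\infty N_U(T)\,t^T.
\]
For a sublattice $\Lambda\subset\Z^{2n+1}$ of finite index, we define $N_{U,\Lambda}$ and $E_{U,\Lambda}$ in the same way, counting only the points with $(w,T)\in\Lambda$.

On the cone $\cC=\{(w,T):T\ge0,\ w\in TU\}$, consider the height function
\[
Z(w,T)=\max\{z:(w,z)\in B_U(T)\}.
\]

\begin{proposition}
\label{prop:height}
We have $B_U(T)=\{(w,z):w\in TU,\ |z|\le Z(w,T)\}$. The function $Z$ is continuous, and $\cC$ can be subdivided into a finite rational fan such that on each of its cones $Z$ is the maximum of finitely many rational quadratic forms.
\end{proposition}

\begin{proof}
The controls on $[0,T]$ with a given integral $w$ form a convex weakly compact set. The functional $z=\frac12\iint_{s<t}\omega(\dot w(s),\dot w(t))\,ds\,dt$ is weakly continuous on it, and changes sign when $\dot w(t)$ is replaced by $\dot w(T-t)$. This proves the first claim.

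Piecewise constant controls with values in the vertices $v_1,\ldots,v_r$ of $U$ are weakly dense among all controls. We use a known merging argument (cf.~\cite{Stoll98,HK}). Suppose that such a control takes the same value on two intervals. Transferring duration from one interval to the other preserves $(w,T)$ and changes $z$ affinely, since $\omega(v_j,v_j)=0$. So one of the intervals can be removed without decreasing $z$. Controls using each vertex at most once form a compact family. Hence
\[
Z(w,T)=\max_\pi\,\max\{z_\pi(t):t\in\R^r_+,\ Ht=(w,T)\},\qquad Ht=\Big(\sum_jt_jv_j,\sum_jt_j\Big),
\]
where $\pi$ runs over permutations and $z_\pi(t)=\frac12\sum_{i<j}t_{\pi(i)}t_{\pi(j)}\omega(v_{\pi(i)},v_{\pi(j)})$. The polytope $\{t\ge0:Ht=\xi\}$ depends continuously on $\xi\in\cC$, so $Z$ is continuous.

Given $\xi$, choose a maximizer $(\pi,t)$ for which the support $J$ of $t$ is minimal. Then $z_\pi$ is negative definite on $\R^J\cap\ker H$. Indeed, it is negative semidefinite there, and moving $t$ along a null direction would reduce the support and keep the value. For every pair $(\pi,J)$ with this property, $z_\pi$ has a unique critical point $t_{\pi,J}(\xi)$ on $\{t\in\R^J:Ht=\xi\}$, and this point is a rational linear function of $\xi\in H\R^J$. Thus $Z(\xi)$ is the maximum of $z_\pi(t_{\pi,J}(\xi))$ over the pairs with $\xi\in H\R^J$ and $t_{\pi,J}(\xi)\ge0$. These conditions define rational polyhedral cones. Take a fan refining all of them. Inside each of its maximal cones the set of admissible pairs is constant, and the resulting formula extends to the boundary by continuity.
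\end{proof}

By Proposition~\ref{prop:height}, the number of integer points of $B_U(T)$ over $w\in TU\cap\Z^{2n}$ is
\begin{equation}
\label{eq:fibre}
\lfloor Z+\eta\rfloor+\lfloor Z-\eta\rfloor+1=2Z+\big(1-\{Z+\eta\}-\{Z-\eta\}\big).
\end{equation}

\begin{definition}
A quadratic form is \emph{parabolic} if it equals $l_1l_2+c\,l_3^2$, where $l_1,l_2,l_3$ are linearly independent rational linear forms and $c\in\Q\setminus\{0\}$. We say that $U$ \emph{has a parabolic crease} if, near some interior point $p$ of $\cC$, we have $Z=\max(Q_1,Q_2)$, where $Q_1,Q_2$ are rational quadratic forms, $Q_1-Q_2$ is parabolic, $Q_1(p)=Q_2(p)$, and $\nabla Q_1(p)\ne\nabla Q_2(p)$.
\end{definition}

Equivalently, a rational form is parabolic if it has rank 3 and has a rational zero outside its kernel. Rational points are dense in the zero set of such a form.

\section{Riemann sums and oscillatory integrals}
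\label{sec:tools}

Here we collect standard facts; see~\cite{BCR} for semialgebraic sets and~\cite[Ch.~VIII]{Stein} for oscillatory integrals. Put $\ee(t)=e^{2\pi it}$ and $\hat g(\zeta)=\int g(\xi)\ee(-\zeta\cdot\xi)\,d\xi$. For a function $g$ on $\R^d$, $0<\delta\le1$, and $\vartheta\in\R^d/\Z^d$, put
\[
S_\delta g(\vartheta)=\delta^d\sum_{k\in\Z^d}g\big(\delta(k+\vartheta)\big).
\]

We call $g$ \emph{piecewise Schwartz} if $\R^d$ is a finite union of semialgebraic sets on each of which $g$ agrees with a Schwartz function. A semialgebraic set meets every line in a uniformly bounded number of intervals. For $d=1$, the error of a Riemann sum is at most $\delta\Var g$, and at most $\delta^2\Var g'$ if $g$ is Lipschitz. Applying this to one variable at a time, we get for piecewise Schwartz $g$, uniformly in $\vartheta$,
\begin{equation}
\label{eq:riemann}
S_\delta g=\int g+O(\delta),\qquad\text{and}\qquad S_\delta g=\int g+O(\delta^2)\ \text{ if $g$ is continuous.}
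\end{equation}
Bounded variation on lines also gives $\hat g(\zeta)=O(|\zeta|^{-1})$. If these estimates are applied in a part of the variables, then their constants decay faster than any power of the remaining variables.

Let $\phi$ be a smooth real function on an interval of length at most 1. Suppose that $|\ddot\phi|\ge\lambda$, or that $\dot\phi$ is monotone and $|\dot\phi|\ge\lambda$. Then van der Corput's lemma gives
\begin{equation}
\label{eq:vdc}
\Big|\int b(t)\,\ee(-\phi(t)/\delta)\,dt\Big|\le C\,(\delta/\lambda)^{1/2}\,\big(\sup|b|+\Var b\big).
\end{equation}
If $t_0$ is the only critical point of $\phi$, it is interior and nondegenerate, and $b$ is piecewise smooth, then the stationary phase formula gives
\begin{equation}
\label{eq:sp}
\int b(t)\,\ee(-\phi(t)/\delta)\,dt=\frac{b(t_0-)+b(t_0+)}{2|\ddot\phi(t_0)|^{1/2}}\;e^{-\frac{i\pi}{4}\operatorname{sgn}\ddot\phi(t_0)}\;\ee(-\phi(t_0)/\delta)\,\delta^{1/2}+O(\delta).
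\end{equation}
Without critical points the integral is $O(\delta)$.

Finally, we recall the P\'olya--Carlson theorem~\cite{Carlson}: a power series with integer coefficients and radius of convergence 1 is either rational or has the unit circle as its natural boundary. In the second case it is neither algebraic nor D--finite.

\section{Asymptotic formula in terms of creases}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every $U$ and $\Lambda$, there exist real constants $c_0,c_1,c_2$ and $\kappa\ge0$ such that, as $\delta\to0+$,
\[
E_{U,\Lambda}(e^{-\delta})=\delta^{-2n-3}\Big(c_0+c_1\delta+c_2\delta^2-\kappa\,\delta^{5/2}+o(\delta^{5/2})\Big).
\]
Moreover, $\kappa>0$ if and only if $U$ has a parabolic crease.
\end{theorem}

Before the proof, we indicate where the exponent $5/2$ comes from and draw a consequence. Consider the model function $\max(\xi_1\xi_2,\xi_3^2)$ with $\xi_1>0$. Euler--Maclaurin summation over $\xi_2$ leaves the correction $-\frac12\xi_1B_2(\{\xi_3^2/\xi_1\})$, where $B_2$ is the Bernoulli polynomial. Summation over $\xi_3$ turns the Fourier series of $B_2$ into quadratic Gauss sums, which have size $\sqrt{\xi_1}$ and do not average to zero. A related effect is known for lattice points under a parabola (see~\cite{CP}). The proof uses the classical combination of Poisson summation and stationary phase (cf.~\cite{Hlawka}), applied in suitably chosen planes.

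\begin{corollary}
\label{cor:main}
If $U$ has a parabolic crease, then there is no quasi--polynomial $P$ such that $N_{U,\Lambda}(T)=P(T)+o(T^{2n-1/2})$, and the unit circle is the natural boundary of $E_{U,\Lambda}$.
\end{corollary}

\begin{proof}
If such a $P$ existed, or if $E_{U,\Lambda}$ were rational, then $E_{U,\Lambda}(e^{-\delta})$ would differ by $o(\delta^{-2n-1/2})$ from a function meromorphic at $\delta=0$. This contradicts $\kappa>0$. It remains to apply the P\'olya--Carlson theorem.
\end{proof}

The main step of the proof refines~\eqref{eq:riemann}. Let $d\ge3$, and let $\cP$ be a finite set of pairwise non--proportional polynomials on $\R^d$ with integer coefficients. Assume that each of them either has degree 1, or has degree 2 and a quadratic part irreducible over $\Q$. Let $\Sigma$ be the union of their zero sets. A zero of $Q\in\cP$ is \emph{regular} if $\nabla Q\neq0$ there and no other polynomial of $\cP$ vanishes there. The non--regular points of $\Sigma$ form an algebraic set $\Sigma^*$ of dimension at most $d-2$.

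Let $g:\R^d\to\R$ be continuous and agree with a Schwartz function on each component of $\R^d\setminus\Sigma$. Near a regular zero of $Q$, denote by $g_\pm$ the Schwartz functions that give $g$ for $\pm Q>0$. By continuity of $g$, on $\{Q=0\}$ we have
\[
V_Q:=\nabla g_+-\nabla g_-=\beta_Q\nabla Q
\]
for a continuous function $\beta_Q$ on the set of regular zeros of $Q$.

\begin{proposition}
\label{prop:sums}
Let $\cP$ and $g$ be as above.
\begin{enumerate}
\item[(a)] We have $S_\delta g(\vartheta)=\int g+c(1/\delta,\vartheta)\,\delta^2+O(\delta^{5/2})$, where $c$ is periodic in its first argument with an integer period.
\item[(b)] Suppose that all polynomials of $\cP$ are homogeneous and that $\beta_Q\ge0$ for all quadratic $Q\in\cP$. Then
\[
S_\delta g(0)=\int g+c\,\delta^2-\kappa\,\delta^{5/2}+o(\delta^{5/2})
\]
with constants $c$ and $\kappa\ge0$. Here $\kappa>0$ if and only if $\beta_Q\not\equiv0$ for some parabolic $Q\in\cP$.
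\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Choice of planes.} Call a rational 2--plane \emph{anisotropic} for a quadratic $Q\in\cP$ if the quadratic part of $Q$ has no nonzero rational zeros on it, i.e.\ if the discriminant of its restriction is not a square. Each $Q$ has such a plane. If the rank is at least 3, take a plane on which the form is definite. If the rank is 2, take a complement of the kernel.

Let integer vectors $a_Q,b_Q$ span this plane. The discriminant in this basis is a quadratic non--residue modulo infinitely many primes. Choose such primes $p_Q$, distinct for distinct $Q$. Any pair of integer vectors congruent to $(a_Q,b_Q)$ modulo $p_Q$ for every $Q$ spans a plane that is anisotropic for all $Q$ at once. By the Chinese remainder theorem, there are planes $P_1,\ldots,P_r$ of this kind with $P_1+\dots+P_r=\R^d$.

Let $M_j$ be the operator averaging functions on $\R^d/\Z^d$ over translations by the torus $P_j/(P_j\cap\Z^d)$. It fixes the character $\ee(k\cdot\vartheta)$ if $k\perp P_j$, and annihilates it otherwise. Hence $M_1\cdots M_rS_\delta g=\int g$, and
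\begin{equation}
\label{eq:telescope}
S_\delta g-\int g=\sum_{j=1}^rM_1\cdots M_{j-1}(1-M_j)S_\delta g .
\end{equation}

\emph{Step 2. Poisson summation in slices.} Fix $j$. After a change of variables from $\mathrm{GL}_d(\Z)$, we have $P_j=\R^2\times\{0\}$. We split all vectors as $\xi=(\xi',\xi'')\in\R^2\times\R^{d-2}$. Then
\begin{equation}
\label{eq:slices}
(1-M_j)S_\delta g(\vartheta)=\delta^{d-2}\sum_{\xi''\in\delta(\Z^{d-2}+\vartheta'')}\mathcal E(\xi''),\qquad
\mathcal E(\xi'')=S_\delta[g(\cdot,\xi'')](\vartheta')-\int g(\xi',\xi'')\,d\xi'.
\end{equation}
There is a proper algebraic subset $X\subset\R^{d-2}$ such that, for $\xi''\notin X$, the slice $\R^2\times\{\xi''\}$ is not contained in $\Sigma$ and meets $\Sigma^*$ in a uniformly bounded number of points. By~\eqref{eq:riemann}, $\mathcal E=O(\delta^2)$ with rapid decay in $\xi''$, and the Riemann sum of a rapidly decaying weight over $X$ is $O(\delta)$. So the points of $X$ contribute $O(\delta^3)$ to~\eqref{eq:slices}.

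Let $\xi''\notin X$. By Green's formula, the distributional Laplacian of $g(\cdot,\xi'')$ is the sum of a piecewise Schwartz function $h$ and the measures $(V_Q'\cdot\nu)\,ds$ on the curves $Q(\cdot,\xi'')=0$. Here $s$ is arc length and $\nu$ is the unit normal in the slice pointing to $Q>0$. Poisson's formula gives
\begin{equation}
\label{eq:poisson}
\mathcal E(\xi'')=-\frac{\delta^2}{4\pi^2}\sum_{m\in\Z^2\setminus\{0\}}\frac{\ee(m\cdot\vartheta')}{|m|^2}\Big(\hat h(m/\delta)+\sum_{Q\in\cP}I_{Q,m}(\xi'')\Big),
\end{equation}
where
\[
I_{Q,m}(\xi'')=\int_{Q(\cdot,\xi'')=0}(V_Q'\cdot\nu)\,\ee(-m\cdot\xi'/\delta)\,ds.
\]
The formula holds pointwise, because $g$ is continuous and the estimates below show absolute convergence. Since $\hat h(m/\delta)=O(\delta/|m|)$, the terms with $h$ contribute $O(\delta^3)$ to~\eqref{eq:slices}.

\emph{Step 3. Hyperplanes.} Let $Q=k\cdot\xi-k_0$. We may assume $k'\ne0$, since otherwise the hyperplane misses our slices. Let $J$ be the rotation of $\R^2$ by $90^\circ$. If $m\cdot Jk'\ne0$, then $I_{Q,m}=O(\delta/|m\cdot Jk'|)$. The series $\sum|m|^{-2}|m\cdot Jk'|^{-1}$ converges, so these $m$ contribute $O(\delta^3)$.

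The remaining $m$ have the form $\lambda k'$ with $\lambda\in N^{-1}\Z$, where $N=\gcd(k')$. For them,
\[
I_{Q,m}(\xi'')=\ee(-\lambda k_0/\delta)\,\ee(\lambda k''\cdot\xi''/\delta)\int (V'_Q\cdot\nu)\,ds .
\]
The second factor is constant when $\xi''/\delta-\vartheta''$ runs over a residue class modulo $N$. Apply the first estimate of~\eqref{eq:riemann} to each class, under the integral in $s$, and sum over $\lambda$ with the weights $|m|^{-2}$. We obtain a contribution $c_Q(1/\delta,\vartheta)\delta^2+O(\delta^3)$. The function $c_Q$ is continuous, has period $N$ in $1/\delta$, and does not depend on $\delta$ if $k_0=0$.

\emph{Step 4. A uniform bound for quadrics.} Let $\deg Q=2$. Completing the square, write
\[
Q=q(u)-D(\xi''),\qquad u=\xi'-L(\xi''),\qquad q(u)=u\cdot Au,
\]
where the symmetric matrix $A$, the affine map $L$ and the polynomial $D$ are rational. The forms $q$ and $q^*(m)=m\cdot A^{-1}m$ are anisotropic. Put $\rho(m)=|q^*(m)|/|m|$. We claim that
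\begin{equation}
\label{eq:uniform}
|I_{Q,m}(\xi'')|\le C\,\delta^{1/2}\rho(m)^{-1/2}(1+|\xi''|)^{-d}
\qquad\text{and}\qquad
\sum_{m\ne0}|m|^{-2}\rho(m)^{-1/2}<\infty .
\end{equation}

Apart from the point $u=0$, the conic $q(u)=D$ consists of at most four trajectories of the system $\dot u=JAu$. Along them,
\[
I_{Q,m}=\int b(t)\,\ee(-\phi(t)/\delta)\,dt,\qquad b=V_Q'\cdot Au=2\beta_Q|Au|^2,\qquad \phi=m\cdot(L(\xi'')+u).
\]
We have $\dot\phi=m\cdot JAu$ and $\ddot\phi=-(\det A)\,m\cdot u$. These two linear forms in $u$ have norms $O(|m|)$, and their determinant is a fixed nonzero multiple of $q^*(m)$. Therefore
\[
|\dot\phi|+|\ddot\phi|\ge c\,\rho(m)\,|u|.
\]
Cut the trajectories into time intervals of length at most 1. On each of them, $|u|$ is comparable to some $R\in2^{\Z}$, and we can arrange that each $R$ occurs a bounded number of times. Since $\dot\phi$ solves a fixed linear equation of second order, each interval splits into a bounded number of parts on which~\eqref{eq:vdc} applies with $\lambda\ge c\rho(m)R$. On these parts, $\sup|b|+\Var b\le CR(1+R+|\xi''|)^{-d-1}$. Summation over $R$ proves the first inequality of~\eqref{eq:uniform}.

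If $q$ is definite, then $\rho(m)\asymp|m|$ and the series converges. Otherwise $\rho(m)$ is comparable to the distance from $m$ to the pair of lines $q^*=0$. Also $\rho(m)\ge c/|m|$, since $q^*(m)$ is a nonzero rational number with bounded denominator. In a shell $M\le|m|<2M$, each range $l\le\rho(m)<l+1$ contains $O(M)$ points. So the shell contributes $O\big(M^{-1}(M^{1/2}+\sum_{1\le l\le CM}l^{-1/2})\big)=O(M^{-1/2})$, and~\eqref{eq:uniform} follows.

Thus the quadrics contribute $O(\delta^{5/2})$. All the estimates are uniform in $\vartheta$, so~\eqref{eq:telescope} gives~(a).

\emph{Step 5. The limit.} From now on we are under the assumptions of (b). Then $L$ is linear, $D$ is a quadratic form, and $b\ge0$. For fixed $Q$ and $m$, we find the limit of
\begin{equation}
\label{eq:normalized}
\delta^{-1/2}\,\ee(m\cdot\vartheta')\;\delta^{d-2}\sum_{\xi''\in\delta(\Z^{d-2}+\vartheta'')\setminus X}I_{Q,m}(\xi'').
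\end{equation}
If $D\equiv0$, then the conic is a point or a pair of lines with irrational slopes. In this case $I_{Q,m}=O(\delta)$, and the limit is zero.

Let $D\not\equiv0$. By~\eqref{eq:uniform}, at an arbitrarily small cost we may insert into~\eqref{eq:normalized} a continuous compactly supported cutoff in $\xi''$ that vanishes near any prescribed proper algebraic set. In particular, we may assume $D(\xi'')\ne0$. Critical points of $\phi$ are the points of the conic with $Au\parallel m$. They exist only if $q^*(m)D(\xi'')>0$. In that case there are two of them, both are nondegenerate, and the critical values are
\[
\phi_\pm(\xi'')=m\cdot L\xi''\pm\sqrt{q^*(m)D(\xi'')}.
\]
The distance from a critical point to the other points of $\Sigma^*$ in its slice is a positive semialgebraic function of $\xi''$. The choice of the Schwartz functions representing $V_Q$ on the two adjacent arcs is semialgebraic too. Outside a proper algebraic set, the former is continuous and the latter is locally constant. Hence~\eqref{eq:sp} holds locally uniformly there, and $\delta^{-1/2}I_{Q,m}$ equals $O(\delta^{1/2})$ plus the sum over the critical points of
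\begin{equation}
\label{eq:branch}
\chi_\pm\,a_\pm(\xi'')\,\ee(-\phi_\pm(\xi'')/\delta),\qquad \chi_\pm\in\{e^{i\pi/4},e^{-i\pi/4}\}.
\end{equation}
Here $\chi_\pm$ are constants, and $a_\pm\ge0$ are integrable and continuous outside the removed set.

Fix a sign and a component $W$ of the open cone $\{q^*(m)D>0\}$. On $W$, the function $\psi=\phi_\pm$ is real analytic and homogeneous of degree 1. There are two cases.

Suppose that $\psi=-k''\cdot\xi''$ on $W$ for some $k''\in\Z^{d-2}$. We call this case \emph{resonant}. Then the exponential in~\eqref{eq:branch} is constant on $\delta(\Z^{d-2}+\vartheta'')$, and the contribution to the limit of~\eqref{eq:normalized} is
\begin{equation}
\label{eq:resonant}
\chi_\pm\;\ee(k\cdot\vartheta)\int_Wa_\pm\,d\xi'',\qquad k=(m,k'')\in\Z^d.
\end{equation}

Otherwise, the set $\{\nabla\psi\in\Z^{d-2}\}$ is closed in $W$ and has measure zero, and we claim that the contribution vanishes. By a further cutoff and a partition of unity, it suffices to consider a continuous amplitude $a$ with compact support on which $\partial_l\psi\notin\Z$ for one index $l$. Write $a=\tilde a\,(1-\ee(-\partial_l\psi))$, and let $e_l$ be the $l$-th basis vector. Then
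\[
a(\xi'')\,\ee(-\psi(\xi'')/\delta)=\tilde a(\xi'')\Big(\ee(-\psi(\xi'')/\delta)-\ee(-\psi(\xi''+\delta e_l)/\delta)\Big)+O(\delta).
\]
After a shift of the summation index, the Riemann sum of this expression tends to zero by uniform continuity of $\tilde a$.

\emph{Step 6. The sign.} By~\eqref{eq:uniform}, we may pass to the limit under the sum over $m$ in~\eqref{eq:poisson} and under the averaging operators in~\eqref{eq:telescope}. These operators, followed by evaluation at $\vartheta=0$, turn $\ee(k\cdot\vartheta)$ into $0$ or $1$, and always into $1$ when $j=1$. Now take real parts. Since $\operatorname{Re}\chi_\pm=1/\sqrt2$ for both possible values of $\chi_\pm$, we obtain the expansion in (b), where $\kappa$ is the sum of the non--negative numbers
\[
\frac{1}{4\sqrt2\,\pi^2|m|^2}\int_Wa_\pm\,d\xi''
\]
over the surviving resonant terms~\eqref{eq:resonant}.

A resonance forces $q^*(m)D=l^2$ for a nonzero rational linear form $l$. Then $Q=q(u)-l^2/q^*(m)$ has rank 3 and vanishes for $u=A^{-1}m$, $l=q^*(m)$. So $Q$ is parabolic. Hence $\kappa>0$ implies $\beta_Q\not\equiv0$ for a parabolic $Q$.

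Conversely, let $Q$ be parabolic with $\beta_Q\not\equiv0$, and take $j=1$. Choose a rational regular zero $p$ of $Q$ with $\beta_Q(p)>0$, and a nonzero integer vector $k\parallel\nabla Q(p)$. Since $D$ has rank 1 and $\nabla Q(p)\ne0$, we have $u\ne0$ at $p$. So $m=k'\ne0$ and $D(p'')=q(u)\ne0$. The rational subspace $\R p+\ker Q$ has dimension $d-2$, and $Q$ vanishes on it. Therefore it meets the anisotropic plane $P_1$ trivially and is a graph over the variables $\xi''$. At its points near $p$, we have $\nabla Q\parallel k$ and $k\cdot\xi=0$. So they are critical points of $\phi$, with critical values $m\cdot\xi'=-k''\cdot\xi''$. This is a resonance whose amplitude is positive near $p''$. Hence $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d=2n+1$. We have to sum~\eqref{eq:fibre} with the weight $e^{-\delta T}$ over $\cC\cap\Lambda$. By Proposition~\ref{prop:height}, $\cC$ is a finite disjoint union of semialgebraic cones on which $Z$ is a rational quadratic form. On each of them, the bracket on the right of~\eqref{eq:fibre} depends only on the residue class of $(w,T)$ modulo a fixed integer. By~\eqref{eq:riemann}, it contributes $c\,\delta^{-d}+O(\delta^{1-d})$. Put $f=Ze^{-T}$. Since $Z$ is homogeneous of degree 2, we get
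\begin{equation}
\label{eq:reduction}
\delta^{d+2}E_{U,\Lambda}(e^{-\delta})=2\delta^d\sum_{\xi\in\cC\cap\Lambda}f(\delta\xi)+c\,\delta^2+O(\delta^3).
\end{equation}

Refine the fan of Proposition~\ref{prop:height} so that each cone $\sigma$ is generated by a part of a basis of $\Lambda$ (see~\cite[Sec.~2.6]{Fulton}). Using the generators, identify $\sigma$ with $\R_+^s$, $s=\dim\sigma$, and put
\[
g_\sigma(\xi)=f(|\xi_1|,\ldots,|\xi_s|),\qquad \xi\in\R^s.
\]
This function is continuous and piecewise Schwartz. For an even function of one variable, $\sum_{k\ge0}g(k)=\frac12\sum_{k\in\Z}g(k)+\frac12g(0)$. Together with inclusion--exclusion, this gives
\[
\delta^d\sum_{\xi\in\cC\cap\Lambda}f(\delta\xi)=\sum_\sigma r_\sigma\,\delta^{d-\dim\sigma}S_\delta g_\sigma(0),
\]
with constants $r_\sigma$ that equal $2^{-d}$ for all maximal cones. By~\eqref{eq:riemann}, a cone with $\dim\sigma<d$ contributes $r_\sigma\delta^{d-\dim\sigma}\int g_\sigma+O(\delta^3)$.

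Let $\dim\sigma=d$ and $Z=\max_\alpha Q_\alpha$ on $\sigma$. Let $\cP$ consist, up to proportionality, of the coordinates $\xi_i$ and the irreducible factors over $\Q$ of the nonzero forms $(Q_\alpha-Q_{\alpha'})(\pm\xi_1,\ldots,\pm\xi_d)$. Consider a regular zero of a quadratic $Q\in\cP$. By symmetry, we may assume that it lies inside $\sigma$. Let $Z=Q_\pm$ on the sides $\pm Q>0$ near this point. Then $Q_+-Q_-=\lambda Q$ for a constant $\lambda$, and $\lambda\ge0$ because $Z$ is a maximum. So $\beta_Q=\lambda e^{-T}\ge0$, and Proposition~\ref{prop:sums}(b) applies to $g_\sigma$ with some constant $\kappa_\sigma\ge0$. By~\eqref{eq:reduction}, the required expansion holds with $\kappa=2^{1-d}\sum_\sigma\kappa_\sigma$.

If $\kappa_\sigma>0$, then $\lambda>0$ at a regular zero of a parabolic $Q$, and this is a parabolic crease. Conversely, a parabolic crease is a piece of an irreducible quadric hypersurface along which $Z$ is not differentiable. It meets the interior of some maximal cone $\sigma$. So its equation is proportional to a member $Q$ of the corresponding set $\cP$, and $\beta_Q\not\equiv0$. Hence $\kappa_\sigma>0$.
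\end{proof}

\section{Direct products and convex hulls of polygons}
\label{sec:hull}

In this section, $\Omega_1,\ldots,\Omega_n$ are convex polygons with rational vertices, symmetric about the origin, and $\Omega_i$ lies in the plane of $w_i$. We denote by $\|\cdot\|_i$ the norm with unit ball $\Omega_i$, and by $\mathbb S_i^\circ$ the area of the polar polygon $\Omega_i^\circ$.

\begin{theorem}
\label{thm:hull}
\begin{enumerate}
\item If $U$ is the direct product of $\Omega_1,\ldots,\Omega_n$, then $N_U(T)$ is a quasi--polynomial for $T\ge1$, and $E_U$ is rational.
\item Let $U$ be the convex hull of $\Omega_1,\ldots,\Omega_n$, where $n\ge2$, $\Omega_1=\Omega_2$, and $\mathbb S_i^\circ\ge\mathbb S_1^\circ$ for all $i$. Then $U$ has a parabolic crease. Hence $N_U(T)$ is not within $o(T^{2n-1/2})$ of any quasi--polynomial, and the unit circle is the natural boundary of $E_U$.
\end{enumerate}
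\end{theorem}

In particular, our question is answered for both constructions whenever all the polygons coincide. We make no claim about convex hulls of arbitrary unequal polygons.

We need some facts on the case $n=1$. Let $\Omega$ be one of the polygons, and let $F(w,\ell)$, $\ell\ge\|w\|$, be its height function. So $F(w,\ell)$ is the largest signed area between a curve of length at most $\ell$ and its chord $w$. In the notation of convex trigonometry~\cite{Lok}, the isoperimetrix is the closed curve $\cI:\theta\mapsto(\sin_{\Omega^\circ}\theta,-\cos_{\Omega^\circ}\theta)$, i.e.\ the boundary of $\Omega^\circ$ turned by a right angle. Let $v_0,\ldots,v_{2k-1}$ be the vertices of $\Omega$ in counterclockwise order, so $v_{j+k}=-v_j$. The sides of $\cI$ are the vectors $\sigma_jv_j$ with rational $\sigma_j=\sigma_{j+k}>0$, and its length is $\Pi=\sum_j\sigma_j=2\mathbb S^\circ$. The following is known.

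\begin{itemize}
\item[(i)] A closed curve of length at most $\ell$ has signed area at most $\ell^2/(2\Pi)$. Equality holds only for translates of $(\ell/\Pi)\cI$ traversed once counterclockwise~\cite{Busemann,Berestovskii}.
\item[(ii)] A counterclockwise arc of $R\cI$ with chord $w$ and length $\ell\le R\Pi$ realizes $F(w,\ell)$ \cite[Lemma~6]{DM}.
\item[(iii)] The function $F$ is a rational quadratic form on each cone of a finite rational fan~\cite[Theorem~10 and Remark~11]{DM}.
\end{itemize}

In the situation of (ii), close up any other curve with chord $w$ by the complementary arc of $R\cI$. Then (i) gives $F(w,\ell')-F(w,\ell)\le R(\ell'-\ell)+(\ell'-\ell)^2/(2\Pi)$. Hence
\begin{equation}
\label{eq:multiplier}
\partial_\ell F(w,\ell)=R
\end{equation}
whenever $\ell>\|w\|$ and the derivative exists.

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
For the direct product, the planar controls are independent, so $Z=\sum_iF_i(w_i,T)$. By (iii), the expression~\eqref{eq:fibre} is a quasi--polynomial in $(w,T)$ on each cone of a rational fan. The sum of a quasi--polynomial over the integer points of the $T$-th dilate of a rational polytope is a quasi--polynomial in $T$ (the weighted form of Ehrhart's theorem, cf.~\cite{Benson}). This proves item~1.

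For the convex hull, $U=\{\sum_i\|\dot w_i\|_i\le1\}$, and therefore
\begin{equation}
\label{eq:allocation}
Z(w,T)=\max\Big\{\sum_iF_i(w_i,\ell_i):\ \ell_i\ge\|w_i\|_i,\ \sum_i\ell_i=T\Big\}.
\end{equation}
We will find a crease where the curves in the first two planes make half a turn. Below, $\Omega=\Omega_1=\Omega_2$.

\emph{Step 1. The function $F$ near a half--turn.} Put
\[
p=\sum_{j=1}^{k-1}\sigma_jv_j=\alpha v_0+\alpha'v_{k-1},\qquad K=\alpha+\alpha'-\sum_{j=1}^{k-1}\sigma_j .
\]
Each of $v_1,\ldots,v_{k-1}$ is a non--negative combination of $v_0$ and $v_{k-1}$. The sum of the coefficients is at least 1 by the triangle inequality, and it equals 1 only for $v_{k-1}$. So $K\ge0$, and $K=0$ only for $k=2$.

Introduce linear coordinates $(c,R)$ on the plane by $w=cv_0+Rp$. Let $w$ be close to the point $w^*$ with $c=\sigma_0/2$ and $R=1$. The broken lines with sides
\begin{equation}
\label{eq:halfturn}
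(c+t)v_0,\quad R\sigma_1v_1,\ \ldots,\ R\sigma_{k-1}v_{k-1},\quad tv_k\qquad(0\le t\le R\sigma_0-c)
\end{equation}
are arcs of $R\cI$ with chord $w$. Their lengths fill the interval between
\[
\ell^-(w)=c+R(\Pi/2-\sigma_0)\qquad\text{and}\qquad \ell^+(w)=R\Pi-\ell^-(w).
\]
For small $r\ge0$, consider the arc of $(R+r)\cI$ whose first side is $(c-\alpha r)v_0$ and whose last side is $((R+r)\sigma_{k-1}-\alpha'r)v_{k-1}$. It has chord $w$ and length $\ell^--Kr$. The complementary arc, reflected in the centre, has chord $w$ and length $\ell^++(K+\Pi)r$. Integrating~\eqref{eq:multiplier}, we obtain for $\ell$ near $[\ell^-,\ell^+]$
\begin{equation}
\label{eq:local}
F(w,\ell)=F_0(w)+R(\ell-\ell^-)-\frac{(\ell^--\ell)_+^2}{2K}+\frac{(\ell-\ell^+)_+^2}{2(K+\Pi)},
\end{equation}
where $F_0$ is a rational quadratic form and $t_+=\max(t,0)$. If $K=0$, then $\ell^-=\|w\|$, and the term with denominator $K$ stands for the constraint $\ell\ge\ell^-$.

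\emph{Step 2. Location of the maximizers.} Take the base point $w_1=w_2=w^*$, $w_3=\dots=w_n=0$, $T=\Pi$. Two curves with chord $w^*$ form a closed curve after central reflection of one of them, and their signed areas add. So (i) and the inequalities $\mathbb S_i^\circ\ge\mathbb S_1^\circ$ give
\[
\sum_iF_i(w_i,\ell_i)\le\frac{(\ell_1+\ell_2)^2+\sum_{i\ge3}\ell_i^2}{2\Pi}\le\frac\Pi2 .
\]
Equality is attained by an arc~\eqref{eq:halfturn} and its reflected complement. Conversely, since $\ell_1+\ell_2>0$, equality forces $\ell_i=0$ for $i\ge3$, and forces $\ell_2$ to be the length of an arc of $\cI$ with chord $w^*$. The vector $w^*$ crosses the whole strip between the two sides of $\cI$ parallel to $v_0$. So this arc begins and ends on those sides, i.e.\ it is one of~\eqref{eq:halfturn}, and $\ell_1,\ell_2\in[\ell^-(w^*),\ell^+(w^*)]$.

By continuity and compactness, for $(w,T)$ near the base point, every maximizer in~\eqref{eq:allocation} has $\ell_1,\ell_2$ in the range of validity of~\eqref{eq:local}, and has small $\ell_i$ for $i\ge3$. By (iii), the slope of $F_i(w_i,\cdot)$ is $O(\ell_i)$ for $i\ge3$. The slope of $F(w_1,\cdot)$ is close to 1. Hence $\ell_i=\|w_i\|_i$ for $i\ge3$, since otherwise a transfer of length to the first plane would increase the sum. We take $w_3,\ldots,w_n$ small and inside open cones on which $\|w_i\|_i$ is a linear form and $F_i(w_i,\|w_i\|_i)$ is a quadratic form.

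\emph{Step 3. The crease.} Let $R_i$ and $\ell_i^\pm$ refer to $w_i$, $i=1,2$. Put
\[
\rho=R_1-R_2,\qquad s=T-\ell_1^--\ell_2^--\sum_{i\ge3}\|w_i\|_i,\qquad u=s-(\ell_2^+-\ell_2^-),\qquad u'=(\ell_1^+-\ell_1^-)-s.
\]
Since $\ell^+-\ell^-=2(R\sigma_0-c)$, these four rational linear forms are independent already as functions of $(w_1,w_2,T)$. At the base point, $\rho=u=u'=0$ and $s=\sigma_0$. Substitute $\ell_2=\ell_2^-+t$ and $\ell_1=\ell_1^-+s-t$ into~\eqref{eq:local}. The sum in~\eqref{eq:allocation} becomes $Q_0(w,T)+\Phi(t)$, where $Q_0$ is a rational quadratic form and
\[
\Phi(t)=-\rho t-\frac{(-t)_+^2+(t-s)_+^2}{2K}+\frac{(-t-u')_+^2+(t-s+u)_+^2}{2(K+\Pi)}.
\]
Consider the open region near the base point given by
\begin{equation}
\label{eq:region}
\rho>0,\qquad u>(K+\Pi)\rho,\qquad u'>K\rho .
\end{equation}
The function $\Phi$ is convex on $[0,s]$ and concave on each of the rays $t\le0$ and $t\ge s$. Its maxima on these rays are attained at $t=-K\rho$ and at $t=s+K(u-(K+\Pi)\rho)/\Pi$. (For $K=0$, only $t\in[0,s]$ is allowed, and these two points are its endpoints.) Evaluating $\Phi$ at them, we find that in the region~\eqref{eq:region}
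\[
Z=Q_0+\frac{K\rho^2}2+\max\Big(0,\ \frac{(u-K\rho)^2}{2\Pi}-\rho s\Big).
\]
The last form is parabolic. It vanishes with nonzero gradient at the points with $s=\sigma_0$, $\rho=\eps^2/(2\Pi\sigma_0)$, and $u=u'=\eps+K\rho$. For small $\eps>0$ these points satisfy~\eqref{eq:region}, and they are interior to $\cC$ because $s>0$. So $U$ has a parabolic crease, and Corollary~\ref{cor:main} completes the proof.
\end{proof}

\section{Case \texorpdfstring{$L_1$}{L1} and growth in the standard generators}
\label{sec:l1}

The standard generators of $\Hb{2n+1}(\Z)$ are the elements $(\pm e_j,0)$, where $e_1,\ldots,e_{2n}$ is the standard basis of $\R^{2n}$. Let $\gamma_n(T)$ be the number of elements of word length at most $T$.

\begin{theorem}
\label{thm:word}
For every $n\ge2$, there exists a quasi--polynomial $P_n$ with real coefficients such that
\[
\gamma_n(T)=P_n(T)+O(T^{2n-1/2}).
\]
No quasi--polynomial gives a remainder $o(T^{2n-1/2})$. The growth series $\sum_T\gamma_n(T)t^T$ has the unit circle as its natural boundary; in particular, it is transcendental.
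\end{theorem}

\begin{proof}
Let $U$ be the unit ball of the norm $|w|_1=\sum_i(|x_i|+|y_i|)$. It is the convex hull of $n$ equal squares. We first compute its height function and compare it with the word metric (cf.~\cite{Blachere} for $n=1$ and~\cite{Stoll96,Breuillard} for $n=2$).

Put $a_i=\max(|x_i|,|y_i|)$ and $b_i=\min(|x_i|,|y_i|)$. Rotating the plane by a multiple of $90^\circ$, assume $x_i,y_i\ge0$. Consider the path that goes down by $\eps''$, right by $x_i+\eps'$, up by $y_i+\eps''$, and left by $\eps'$. It has chord $w_i$ and signed area $(x_i+\eps')(y_i+\eps'')-\frac12x_iy_i$. For a given $\eps=\eps'+\eps''$, the best of these paths is an arc of a square with sides parallel to the axes, i.e.\ of a dilated isoperimetrix. So (ii) gives
\[
F(w_i,a_i+b_i+2\eps)=\tfrac12a_ib_i+G_i(\eps),\qquad G_i(\eps)=a_i\eps+\tfrac14(\eps-a_i+b_i)_+^2 .
\]
The functions $G_i$ are convex and vanish at 0. Hence the maximum in~\eqref{eq:allocation} is attained when all the spare length goes to one plane:
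\[
Z(w,T)=\tfrac12\sum_ia_ib_i+G(w,T),\qquad G=\max_iG_i(\eps),\qquad \eps=\tfrac12(T-|w|_1).
\]

Let $\Lambda=\{(w,T)\in\Z^{2n+1}:T\equiv|w|_1\bmod 2\}$, and let $(w,T)\in\cC\cap\Lambda$. Then $\eps$ is an integer. The best integer choice of $\eps',\eps''$ gives a word of length $T$ that ends over $w$ at the height $\frac12\sum_ia_ib_i+\lfloor G\rfloor$. This is the highest integer point of $B_U(T)$ over $w$, and the reversed word ends at the lowest one. The two words are connected by transpositions of adjacent letters, each of which changes $z$ by $0$ or $\pm1$. So all the integer points in between are also represented by words of length $T$. Conversely, a word of length at most $T$ ends in $B_U(T)$, and its length has the parity of $|w|_1$. Therefore
\begin{equation}
\label{eq:word}
\gamma_n(T)=N_{U,\Lambda}(T)+N_{U,\Lambda}(T-1),\qquad
N_{U,\Lambda}(T)=\sum_{w:\,(w,T)\in\cC\cap\Lambda}\Big(1+\sum_ia_ib_i+2G-2\{G\}\Big).
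\end{equation}

Thus the growth series equals $(1+t)E_{U,\Lambda}(t)$. By Theorems~\ref{thm:main} and~\ref{thm:hull}, its expansion at $t=e^{-\delta}$ contains the term $-2\kappa\delta^{-2n-1/2}$ with $\kappa>0$. The last two claims of the theorem follow as in Corollary~\ref{cor:main}.

It remains to prove the upper bound. In~\eqref{eq:word}, the sum of $1+\sum_ia_ib_i$ is a quasi--polynomial. On each of finitely many semialgebraic cones, $\{G\}$ depends only on $(w,T)$ modulo 16. By~\eqref{eq:riemann}, its sum is $c(T)T^{2n}+O(T^{2n-1})$ with periodic $c$. Finally, $G(w,T)=T^2g(w/T)$, where $g=G(\cdot,1)$ on $U$ and $g=0$ outside $U$. The function $g$ is continuous, since $G=0$ for $\eps=0$. It is piecewise polynomial, and its pieces are separated by rational affine hyperplanes and by the quadrics
\[
4\eps(a_i-a_j)+(\eps-a_i+b_i)^2=0,\qquad 4\eps(a_i-a_j)+(\eps-a_i+b_i)^2-(\eps-a_j+b_j)^2=0\qquad(i\ne j).
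\]
Here $\eps=\frac12(1-\sum_l(a_l+b_l))$, and each pair $(a_l,b_l)$ is a signed permutation of $(x_l,y_l)$. The linear parts of $\eps$, $a_i-a_j$, $a_i-b_i$, and $a_j-b_j$ are independent. So the quadratic parts of these equations have ranks 3 and 4, and are irreducible. Apply Proposition~\ref{prop:sums}(a) with $d=2n$ and $\delta=1/T$ in a basis of the lattice $\{w\in\Z^{2n}:|w|_1\text{ is even}\}$. The shift $\vartheta$ depends only on the parity of $T$. We obtain
\[
\sum_{w:\,(w,T)\in\cC\cap\Lambda}G(w,T)=c'\,T^{2n+2}+c''(T)\,T^{2n}+O(T^{2n-1/2})
\]
with constant $c'$ and periodic $c''$. Together with~\eqref{eq:word}, this proves the first claim.
\end{proof}

\end{document}
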